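# Learning with Varied Convex Objectives: Minimax Regret and a Polynomial-Time Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), each round announces weights on $d$ unknown sub-objectives. The learner picks an action, sees one noisy value of the weighted loss, and is compared with the best action for those weights. The original LVO algorithms choose from a given finite list. We consider arbitrary convex sub-objectives on a convex body in $\mathbb R^m$, where good actions have to be discovered. We prove that the minimax regret over $T$ rounds is

$$\tilde\Theta\Big(d^{\frac{2}{k+4}}\,T^{\frac{k+2}{k+4}}\Big),\qquad k=\min\{d-1,\,m\},$$

up to logarithms and factors depending only on the body. The best earlier bound we know of is $\tilde O(T^{d/(d+1)})$.

Our main algorithm is a deterministic black-box reduction from LVO to the optimization of one fixed objective. For convex sub-objectives its regret is $\mathrm{poly}(d,m,\log T)\,T^{(d+1)/(d+3)}$ against an adaptive adversary, and its running time is polynomial in $d$, $m$ and $T$ jointly. It needs no smoothness or strong convexity, and its exponent is optimal whenever $d\le m+1$.

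**Keywords:** learning with varied objectives, bandit convex optimization, dynamic regret, Pareto front

## 1 Introduction

Consider a computing service whose configuration has many continuous parameters. Each request states how much it values latency, energy and cost. The operator does not know how these quantities depend on the configuration, and receives only a noisy overall score after serving the request. The next request may have entirely different priorities.

Ma, Zhang, Ding and Zhou [1] introduced LVO to model such tasks. They observe that a few default modes cannot serve every weighting, so a learner should also learn customized ones. Their algorithms, VaRons and ConVaRons, select among $K$ actions supplied in advance, with regret polynomial in $K$. A list fine enough for $m$ continuous parameters has size exponential in $m$.

For a fixed objective, convexity removes this obstacle: the regret is $\mathrm{poly}(m)\sqrt T$ up to logarithms [2, 3, 4]. For varied objectives, one can place a grid on the weights and run a convex bandit algorithm in each cell. By the conversion theorem of Akhavan et al. [5], this gives $\tilde O(T^{d/(d+1)})$, which is optimal for losses that are merely Lipschitz in a $(d-1)$-dimensional context. LVO losses are linear in the weights, however, which raises the following question.

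*What is the price of following an arbitrarily varied objective when the actions themselves must be discovered, and can an efficient learner achieve it?*

We determine this price for all $d$ and $m$, and achieve it efficiently when $d\le m+1$. Table 1 compares the results.

**Table 1: Regret bounds. Logarithms are omitted, and the last four rows show only the dependence on $T$.**

| Method | Actions and losses | Regret | Polynomial time |
|---|---|---|---|
| VaRons [1] | $K$ given actions | $K\sqrt{dT}$ | yes |
| ConVaRons [1] | $K$ given actions, linear | $\sqrt{dmKT}$ | yes |
| Grid on the weights [5] | convex | $T^{d/(d+1)}$ | yes |
| **VaTree** (Theorem 3.2) | convex | $T^{(d+1)/(d+3)}$ | yes |
| VaReg (Theorem 3.3) | convex | $T^{(m+2)/(m+4)}$ | no |
| Lower bound (Theorem 3.4) | convex | $T^{(k+2)/(k+4)}$ | n/a |

A fixed objective needs about $\varepsilon^{-2}$ rounds to reach average regret $\varepsilon$. The grid multiplies this by $\varepsilon^{-(d-1)}$, and VaTree multiplies it by only $\varepsilon^{-(d-1)/2}$.

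VaTree rests on two ideas. First, the weights fall into about $\varepsilon^{-(d-1)/2}$ groups, within which the suboptimality of *every* action is the same up to a small relative error, ignoring differences well below $\varepsilon$. An optimizer that tolerates relative errors can treat a whole group as one objective.

Second, the learner can exploit these groups without ever identifying them. It stores partial runs of the optimizer in a tree, and each round continues a run whose recorded answers fit the current weights. The tolerance for fitting grows slightly with the depth. This ensures that each group adds at most one node at each depth.

## 2 Problem Formulation

**The LVO problem.** Fix an action set $\mathcal A$, a number $d\ge2$ and a horizon $T\ge\max\{d,4\}$. An unknown map $\mathbf L=(l_1,\dots,l_d):\mathcal A\to[0,1]^d$ gives the sub-objectives. The loss and the gap of an action $x$ under weights $w$ are

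$$\ell_w(x)=w^\top\mathbf L(x),\qquad \gamma_w(x)=\ell_w(x)-\inf_{\mathcal A}\ell_w .$$

In round $t$:

1. The adversary announces $w_t$ in the simplex $\Delta_{d-1}$. It may use $\mathbf L$ and the entire past.
2. The learner plays $x_t\in\mathcal A$.
3. The learner observes $y_t\in[0,1]$ with conditional mean $\ell_{w_t}(x_t)$.

In *convex LVO*, each $l_i$ is convex and $\mathcal A\subset\mathbb R^m$ is a convex body with $\mathbb B\subseteq\mathcal A\subseteq R\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. The body is given by a separation oracle. Running time counts oracle calls and operations on real numbers.

**Performance measure.** The dynamic regret is $\mathcal R_T=\sum_{t=1}^T\gamma_{w_t}(x_t)$.

**Challenges.**

- **The best action can jump.** Without strong convexity, a small change of weights may move the minimizer across the body. A fixed grid therefore needs cells of side about $\varepsilon$.
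- **The objective moves during the search.** An optimizer asks a sequence of adaptive queries, and the weights under which it started may never return.
- **Exploration is charged.** Evaluating a poor action to high accuracy is too expensive, so the accuracy must scale with the unknown gap.

## 3 Our Approaches

### 3.1 VaTree: a reduction to a fixed objective

The reduction uses a single-objective optimizer through the following interface.

**Definition (refiner).** Let $\mathcal H$ be a class of functions $\mathcal A\to[0,1]$, and let $\kappa\in(0,1]$. A *$(Q,\kappa)$-refiner* for $\mathcal H$ is a deterministic procedure whose input is a reference action $z$ and an accuracy $\varepsilon\in[T^{-1/2},1/2]$. It queries $Q$ actions in turn, accepts any real answer to each, and returns an action $z'$. For every $h\in\mathcal H$ with $h(z)\le\inf h+2\varepsilon$, it has the following property. If each answer $a$ to a query $x$ satisfies

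$$|a-(h(x)-h(z))|\le\kappa(\varepsilon+|a|),\tag{1}$$

then $h(z')\le\inf h+\varepsilon$.

Start from a fixed action and chain $J=\lfloor\log_4T\rfloor$ calls to the refiner, with accuracies $2^{-1},\dots,2^{-J}$. Each output is the next reference. The chain makes $H=JQ$ queries.

A *node* $v$ of depth $n\le H$ is a sequence of $n$ answers. If $n<H$, it determines the current reference $z_v$, the next query $x_v$ and the current accuracy $\varepsilon_v=2^{-\lfloor n/Q\rfloor-1}$. If $n=H$, we write $z_v$ for the final output.

Under weights $w$, the exact answer at a node $u$ is $D_w(u)=\ell_w(x_u)-\ell_w(z_u)$. The *error* of $v$ is

$$e_w(v)=\max_{(u,a)}\frac{|a-D_w(u)|}{\varepsilon_u+|a|},\tag{2}$$

where $u$ ranges over the proper prefixes of $v$ and $a$ is the answer following $u$. The root has error $0$.

The learner keeps a ridge regression for each action. In round $t$, put

$$A(x)=I+\sum_{s<t:\,x_s=x}w_sw_s^\top,\qquad \mu(x)=w_t^\top A(x)^{-1}\sum_{s<t:\,x_s=x}y_sw_s,\qquad b(x)=\beta\|w_t\|_{A(x)^{-1}},$$

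where $\beta=\sqrt d+\sqrt{d\ln(1+T)+2\ln(T/\delta)}$. Let $\hat D(u)=\mu(x_u)-\mu(z_u)$, and define $\hat e(v)$ by (2) with $\hat D$ in place of $D_w$.

> **Algorithm 1: VaTree**
>
> Set $\eta=\kappa/(48H)$ and $\tau_n=24\eta n$. Initially only the root is stored.
>
> In round $t$, receive $w_t$ and perform steps 1–4 for $n=0,\dots,H-1$. The round ends as soon as an action is played.
>
> 1. Let $\mathcal V$ be the stored nodes of depth $n$ with $\hat e\le\kappa/2$.
> 2. If some $v\in\mathcal V$ has $b(z_v)>\eta\varepsilon_v$, play $z_v$.
> 3. If some $v\in\mathcal V$ has $b(x_v)>\eta(\varepsilon_v+|\hat D(v)|)$, play $x_v$.
> 4. If no stored node of depth $n+1$ has $\hat e\le\tau_{n+1}$, choose $v\in\mathcal V$ with $\hat e(v)\le\tau_n$. If depth $n+1$ already holds $\lfloor T\varepsilon_v^2\rfloor$ nodes, play $z_v$. Otherwise store the child $(v,\hat D(v))$.
>
> If the loop finishes, play $z_v$ for a stored node $v$ of depth $H$ with $\hat e(v)\le\tau_H=\kappa/2$.

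A new child has the same estimated error as its parent. By induction on $n$, the nodes required in step 4 and in the last line therefore exist.

The analysis measures the distance between weights by

$$\rho_\varepsilon(w,w')=\sup_{x\in\mathcal A}\left|\ln\frac{\varepsilon+\gamma_w(x)}{\varepsilon+\gamma_{w'}(x)}\right|.$$

This is Thompson's metric applied to the functions $\varepsilon+\gamma_w$. It is a pseudometric on all of $\mathbb R^d$, and it is nonincreasing in $\varepsilon$. Let $M(\varepsilon)$ be the largest size of a subset of $\{w_1,\dots,w_T\}$ whose pairwise $\rho_\varepsilon$-distances exceed $\eta$.

**Theorem 3.1.** *Let $\mathcal A$ be any set. Suppose that $\ell_w\in\mathcal H$ for all $w\in\Delta_{d-1}$ and that $\mathcal H$ has a $(Q,\kappa)$-refiner. With probability at least $1-\delta$, VaTree satisfies both of the following.*

*(a) For every $\varepsilon_*>0$ with $M(\varepsilon_*)\le T\varepsilon_*^2$,*

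$$\mathcal R_T=O\big(dH^{3/2}\kappa^{-1}\ln(T/\delta)\big)\cdot\varepsilon_*T .$$

*(b) If the weights lie in an affine subspace of dimension $p\ge1$, as they always do for $p=d-1$, then*

$$\mathcal R_T=O\big(p^2d^2H^{7/2}\kappa^{-3}\ln(T/\delta)\big)\cdot T^{\frac{p+2}{p+4}} .$$

*The implied constants are absolute. The algorithm uses $O(QT)$ runs of the refiner and $\mathrm{poly}(d,Q,T)$ further operations.*

For convex functions we construct a refiner from the ellipsoid method.

**Theorem 3.2.** *Let $\lambda=100\,m\ln(eRT)$. The convex functions $\mathcal A\to[0,1]$ have a polynomial-time $(O(\lambda^{24}),\lambda^{-40})$-refiner. Consequently, in convex LVO, VaTree runs in time $\mathrm{poly}(d,m,T,\log R)$, and with probability at least $1-\delta$,*

$$\mathcal R_T\le d^4\,\mathrm{poly}\big(m,\log(RT/\delta)\big)\;T^{\frac{d+1}{d+3}} .$$

**Remark 1 (Dependence on the dimensions).** The degrees of these polynomials are absolute constants, so nothing exponential in $d$ or $m$ is hidden. The degree in $m$ is large, about 200, because the refiner's parameters were chosen to keep its proof short.

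### 3.2 VaReg: more sub-objectives than action dimensions

When $m<d-1$, it is cheaper to learn the sub-objectives as functions. We use the template of online regression followed by inverse gap weighting [6, 7], as VaRons does. The refiner supplies a short list of actions in each round.

> **Algorithm 2: VaReg**
>
> The inputs are a finite set $\mathcal G$ of maps $\mathcal A\to[0,1]^d$ and a rate $\Gamma>0$. In round $t$:
>
> 1. Let $\hat\ell_t(x)$ be the average of $w_t^\top G(x)$ over $G\in\mathcal G$, with weights proportional to $\exp\big(-\frac12\sum_{s<t}(w_s^\top G(x_s)-y_s)^2\big)$.
> 2. Run the chain of refiners, answering $\hat\ell_t(x_u)-\hat\ell_t(z_u)$ at each node $u$. Let $S_t$ contain all queries, all references and the final output.
> 3. Play $x\in S_t$ with probability $\pi_t(x)=1/\big(\Gamma(\hat\ell_t(x)+\nu)\big)$, where $\nu>-\min_{S_t}\hat\ell_t$ normalizes $\pi_t$.

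**Theorem 3.3.** *In convex LVO with 1-Lipschitz sub-objectives, suitable $\mathcal G$ and $\Gamma$ give*

$$\mathbb E\,\mathcal R_T\le C(m,R)\,\mathrm{polylog}(T)\;d^{\frac2{m+4}}\,T^{\frac{m+2}{m+4}} .$$

### 3.3 Minimax optimality

**Theorem 3.4.** *Let $k=\min\{d-1,m\}$. For every body $\mathcal A$ as in Section 2 and every learner, there is a convex LVO instance with*

$$\mathbb E\,\mathcal R_T\ge\frac{c_0}{k^2R^2}\;d^{\frac2{k+4}}\,T^{\frac{k+2}{k+4}},$$

*where $c_0>0$ is absolute. The sub-objectives of this instance are 1-Lipschitz, smooth and strongly convex, and its weights are i.i.d.*

Combining this with Theorem 3.2 (taking $\delta=1/T$) when $d\le m+1$, and with Theorem 3.3 otherwise, gives the minimax rate.

**Corollary 3.5.** *The minimax expected regret of convex LVO with 1-Lipschitz sub-objectives is $d^{2/(k+4)}T^{(k+2)/(k+4)}$, up to powers of $\log T$ and factors depending only on $m$ and $R$.*

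**Remark 2 (What determines the rate).** The hard instances are smooth and have random weights. Nonsmooth losses, jumping minimizers and adaptive weights therefore do not raise the exponent. The $\sqrt T$ rate of finite LVO is unattainable even for two sub-objectives on an interval, where the exponent is $3/5$.

## 4 Applications

**Submodular sub-objectives.** Let the actions be subsets of $\{1,\dots,m\}$, and let the sub-objectives be submodular with values in $[0,1]$. Their Lovász extensions are convex on $[0,1]^m$ [8]. Extension commutes with weighting and preserves the minimum.

As in [9], simulate a point $x$ by playing $\{i:x_i>U\}$ with $U$ uniform on $[0,1]$. The expected loss equals the extension at $x$. After rescaling the cube, Theorem 3.2 gives expected regret $\mathrm{poly}(d,m,\log T)\,T^{(d+1)/(d+3)}$ over these $2^m$ actions, in polynomial time.

**Simple weight sequences.** VaTree adapts to the weights without tuning. If they stay on an unknown line segment, its exponent is $3/5$ for every $d$. If they take only $N$ distinct values, then $M\le N$, and Theorem 3.1(a) gives regret $\mathrm{poly}(d,m,\log T)\sqrt{NT}$ however often they switch.

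## 5 Related Work

**Varied objectives.** Finite-action LVO is a linear contextual bandit. Jin [10] recently found the minimax rates of general linear contextual bandits with adaptive action sets. Wu et al. [11] allow adversarial preferences in tabular reinforcement learning. These models have finitely many parameters. Methods such as optimistic linear support [12] approximate a Pareto front through single-objective solvers, but they choose the weights themselves and hold them fixed during each solve.

**Contextual bandits with continuous actions.** For $p$-dimensional Lipschitz contexts, Li et al. [13] and Akhavan et al. [5] obtain the exponent $(p+1)/(p+2)$. Chen and Gallego [14] obtain $(p+2)/(p+4)$ for scalar actions when each loss is approximately quadratic around a unique minimizer. Theorem 3.1 reaches the latter exponent with no curvature assumption. Entropy calculations within general decision-making theory [3, 15] also point to our exponents, but require exponentially large covers. Theorem 3.3 is an argument of that kind, included to complete the rate.

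**Convex geometry.** The order $\varepsilon^{-p/2}$ goes back to Dudley's theorem on polytope approximation [16]. Lemma A.4 draws on counting through products of polar volumes [17], on nets in the Hilbert geometry [18], and on Minty's change of variables [19].

**Zeroth-order optimization.** Ellipsoid methods based on function values originate with Nemirovski and Yudin [20], and noisy versions appear in [2, 21]. Richtárik and Mahran [22] treat comparison oracles for smooth functions. Our refiner belongs to this family. We prove its guarantee in full because it must tolerate adversarial relative errors on nonsmooth functions.

## 6 Conclusion and Future Work

Varying the weights of $d$ convex sub-objectives multiplies the number of rounds needed for average regret $\varepsilon$ by $\varepsilon^{-\min\{d-1,m\}/2}$. When $d\le m+1$, sharing partial runs of a single-objective optimizer attains this rate in polynomial time. We have not given an efficient optimal algorithm for $m<d-1$, nor determined the best polynomial dependence on $m$.

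# Supplementary Materials

## A Theoretical Analysis

Induction over the chained calls of the refiner gives a fact that we use throughout.

**(V)** If $e_w(v)\le\kappa$, then $\gamma_w(z_u)\le2\varepsilon_u$ for every prefix $u$ of $v$ of depth less than $H$, including $u=v$. If $v$ has depth $H$, then also $\gamma_w(z_v)\le2^{-J}\le2T^{-1/2}$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *With probability at least $1-\delta$, we have $|\mu(x)-\ell_{w_t}(x)|\le b(x)$ in every round and for every action. If $K$ distinct actions are played, the widths $b(x_t)$ of the played actions sum to at most $\beta\sqrt{2dKT\ln(1+T)}$.*

*Proof.* Number the distinct actions in order of first play. Whether $x_t$ is the $i$-th one is determined before $y_t$ is drawn. Apply the self-normalized inequality [23, Theorem 1] to each $i\le T$ with failure probability $\delta/T$. For $S(x)=\sum_{s<t:\,x_s=x}(y_s-\ell_{w_s}(x))w_s$, it gives

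$$\|S(x)\|_{A(x)^{-1}}^2\le d\ln(1+T)+2\ln(T/\delta)$$

in all rounds. For unplayed actions, $S(x)=0$.

The ridge estimate of $\mathbf L(x)$ has error $A(x)^{-1}(S(x)-\mathbf L(x))$, and $\|\mathbf L(x)\|\le\sqrt d$. This proves the first claim.

By the elliptical potential lemma [23, Lemma 11], the values $\|w_t\|^2_{A(x)^{-1}}$ sum to at most $2d\ln(1+T)$ over the plays of any one action. Cauchy–Schwarz gives the second claim. ∎

We work on this event from now on.

**Lemma A.2.** *Suppose that a round with weights $w$ passes steps 2 and 3 at depths $0,\dots,n$. Let $v$ be a stored node of depth $n+1$, possibly created in this round.*

*(i) If $\hat e(v)\le\kappa/2$, then $e_w(v)\le\hat e(v)+5\eta\le\kappa$.*

*(ii) If $e_w(v)\le\kappa/2-5\eta$, then $\hat e(v)\le e_w(v)+5\eta$.*

*Proof.* Consider a pair $(u,a)$ on the path to $v$, and put $s=\varepsilon_u+|a|$. If $\hat e(u)\le\kappa/2$, then $u$ passed both tests, so

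$$|\hat D(u)-D_w(u)|\le b(x_u)+b(z_u)\le2\eta(\varepsilon_u+|\hat D(u)|).\tag{3}$$

In case (i), every prefix has $\hat e\le\kappa/2$. Moreover $|a-\hat D(u)|\le s$, so $\varepsilon_u+|\hat D(u)|\le2s$. The right side of (3) is then at most $4\eta s$.

In case (ii), use induction along the path. The induction hypothesis gives $\hat e(u)\le e_w(u)+5\eta\le\kappa/2$, so (3) applies. Now $\varepsilon_u+|D_w(u)|\le2s$, and (3) yields $\varepsilon_u+|\hat D(u)|\le2s/(1-2\eta)$. The right side of (3) is then at most $5\eta s$.

In both cases, dividing by $s$ proves the claim. ∎

Say that a round *stalls at depth $n$* if it reaches step 4 at that depth and finds no stored node of depth $n+1$ with $\hat e\le\tau_{n+1}$.

**Lemma A.3.** *Let $\varepsilon$ be the accuracy at depth $n$. Suppose that a round with weights $w$ creates a node of depth $n+1$, and that a later round with weights $w'$ stalls at depth $n$. Then $\rho_\varepsilon(w,w')>\eta$.*

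*Proof.* Let $v$ be the created node. Its estimated error at creation was at most $\tau_n$, so Lemma A.2(i) gives $e_w(v)\le\tau_n+5\eta\le\kappa$.

Suppose that $\rho_\varepsilon(w,w')\le\eta$. Take a pair $(u,a)$ on the path to $v$ and put $s=\varepsilon_u+|a|$. Since $\varepsilon_u\ge\varepsilon$, every action satisfies

$$|\gamma_w(x)-\gamma_{w'}(x)|\le2\eta(\varepsilon_u+\gamma_w(x)).$$

We have $D_w(u)=\gamma_w(x_u)-\gamma_w(z_u)$, and (V) gives $\gamma_w(z_u)\le2\varepsilon_u$. Using $\varepsilon_u+|D_w(u)|\le2s$, we obtain

$$|D_w(u)-D_{w'}(u)|\le2\eta\big(2\varepsilon_u+\gamma_w(x_u)+\gamma_w(z_u)\big)\le2\eta\big(6\varepsilon_u+|D_w(u)|\big)\le14\eta s .$$

Hence $e_{w'}(v)\le\tau_n+19\eta=\tau_{n+1}-5\eta\le\kappa/2-5\eta$. By Lemma A.2(ii), the later round has $\hat e(v)\le\tau_{n+1}$ and does not stall. This is a contradiction. ∎

The next lemma holds for every map $\mathbf L:\mathcal A\to[0,1]^d$.

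**Lemma A.4.** *Let $W\subset\mathbb R^d$ be an affine subspace of dimension $p\ge1$, and let $\varepsilon,\eta\in(0,1]$. A set $\mathcal N\subset W\cap\Delta_{d-1}$ whose pairwise $\rho_\varepsilon$-distances exceed $\eta$ satisfies*

$$|\mathcal N|\le\left(\frac{128\,p\sqrt d}{\eta\sqrt\varepsilon}\right)^{p}.$$

*Proof.* We may assume that $\mathcal N$ is finite. We attach disjoint $2p$-dimensional sets to its points and compare volumes.

Let $E$ be the direction space of $W$, with orthogonal projection $P$ and unit ball $\mathbb B_E$ of volume $\omega$. Let $Z$ be the closed convex hull of $\mathbf L(\mathcal A)$. For $w\in\mathbb R^d$ and $\zeta\in Z$, write $\gamma_w(\zeta)=w^\top\zeta-\min_{\zeta'\in Z}w^\top\zeta'$.

For $w\in\mathcal N$, define

$$C_w=\{\zeta\in Z:\gamma_w(\zeta)\le\varepsilon\},\qquad A_w=PC_w+\varepsilon\mathbb B_E .$$

By John's theorem, there are a point $o$ and an origin-centered ellipsoid $\mathcal E\subset E$ with $o+\mathcal E\subseteq A_w\subseteq o+p\mathcal E$. Put $U_w=\frac{\eta\varepsilon}{8p}\mathcal E^\circ$, where the polar is taken in $E$. Since $\mathrm{vol}(\mathcal E)\,\mathrm{vol}(\mathcal E^\circ)=\omega^2$,

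$$\mathrm{vol}(U_w)\,\mathrm{vol}(A_w)\ge\omega^2\Big(\frac{\eta\varepsilon}{8p}\Big)^p.\tag{4}$$

Also $|u^\top(a-a')|\le\eta\varepsilon/4$ for all $u\in U_w$ and $a,a'\in A_w$. Because $A_w$ contains a ball of radius $\varepsilon$, this implies $\|u\|\le1/8$.

*Step 1: the sets $w+U_w$ are disjoint.* Let $\zeta_*$ minimize $w^\top\zeta$ on $Z$. For any $\zeta\in Z$, the point $\zeta_*+\frac{\varepsilon}{\varepsilon+\gamma_w(\zeta)}(\zeta-\zeta_*)$ lies in $C_w$. For $u\in U_w$, it follows that

$$|u^\top(\zeta-\zeta_*)|\le\tfrac\eta4\big(\varepsilon+\gamma_w(\zeta)\big).$$

Thus the minimum of $(w+u)^\top(\zeta-\zeta_*)$ over $Z$ lies in $[-\eta\varepsilon/4,\,0]$, and so

$$1-\frac\eta4\le\frac{\varepsilon+\gamma_{w+u}(\zeta)}{\varepsilon+\gamma_w(\zeta)}\le1+\frac\eta2 .\tag{5}$$

Hence $\rho_\varepsilon(w,w+u)\le\eta/2$. The triangle inequality gives disjointness.

*Step 2: the union $\Omega=\bigcup_{w\in\mathcal N}(w+U_w)\times A_w$ has small volume.* By (5), each $(y,a)\in\Omega$ has $\|a-P\zeta\|\le\varepsilon$ for some $\zeta\in Z$ with $\gamma_y(\zeta)\le2\varepsilon$. Any two such points satisfy

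$$(y-y')^\top(\zeta-\zeta')\le\gamma_y(\zeta)+\gamma_{y'}(\zeta')\le4\varepsilon.$$

If in addition $y-a=y'-a'$, then, since $y-y'\in E$,

$$\|y-y'\|^2=(y-y')^\top(a-a')\le4\varepsilon+2\varepsilon\|y-y'\|.$$

This gives $\|y-y'\|\le4\sqrt\varepsilon$.

The map $(y,a)\mapsto(y,y-a)$ preserves volume. On $\Omega$, its second coordinate lies in $W$ and has norm at most $1+\frac18+\sqrt d+1\le4\sqrt d$. Given that coordinate, the first lies in a ball of radius $4\sqrt\varepsilon$. By Fubini's theorem,

$$\mathrm{vol}(\Omega)\le\omega^2\big(16\sqrt{d\varepsilon}\big)^p.$$

Dividing by the bound in (4) proves the lemma. ∎

**Proof of Theorem 3.1.** (a) Since $M\ge1$, we have $T\varepsilon_*^2\ge1$.

Let $\varepsilon$ be the accuracy at depth $n$. By Lemma A.3 and the cap in step 4, depth $n+1$ holds at most $\min\{M(\varepsilon),T\varepsilon^2\}$ nodes. Since $M$ is nonincreasing, this is at most $T\varepsilon_*^2$ whether $\varepsilon\ge\varepsilon_*$ or $\varepsilon<\varepsilon_*$. Each node names at most two actions, so $K\le4HT\varepsilon_*^2$.

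Every played action comes from a node with $\hat e\le\kappa/2$. By Lemma A.2(i), fact (V) applies to that node. There are four ways to play.

- **Step 2.** The gap is at most $2\varepsilon_v\le2b(z_v)/\eta$.
- **Step 3.** Since step 2 was passed, the gap is at most $2\varepsilon_v+|\hat D(v)|+\eta\varepsilon_v+b(x_v)\le4b(x_v)/\eta$.
- **Step 4.** By Lemma A.3, the current weights and the weights that filled the next depth are pairwise more than $\eta$ apart. Thus $M(\varepsilon_v)>T\varepsilon_v^2$, which forces $\varepsilon_v<\varepsilon_*$. The gap is at most $2\varepsilon_*$.
- **End of the loop.** The gap is at most $2T^{-1/2}\le2\varepsilon_*$.

Lemma A.1 now gives

$$\mathcal R_T\le2\varepsilon_*T+\frac{4\beta}{\eta}\sqrt{8dH\ln(1+T)}\;\varepsilon_*T .$$

Substituting $\beta$ and $\eta$ proves (a).

(b) Take $\varepsilon_*=(128p\sqrt d/\eta)^2\,T^{-2/(p+4)}$. If $\varepsilon_*>1$, use $\mathcal R_T\le T$. Otherwise Lemma A.4 gives $M(\varepsilon_*)\le T^{p/(p+4)}\le T\varepsilon_*^2$, and (a) applies.

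Finally, the caps allow at most $1+Q\sum_{j\ge1}T4^{-j}\le QT$ nodes. Creating a node takes $O(1)$ runs of the refiner, and each round scans the tree once. ∎

### A.2 Proof of Theorem 3.2

Fix a convex $h:\mathcal A\to[0,1]$ and write $\gamma=h-\inf h$. Suppose that $\gamma(z)\le2\varepsilon$ and that the answers satisfy (1). Set

$$\Lambda=\lambda^4,\qquad r=\lambda^{-10},\qquad\kappa=r^4,\qquad r_0=\frac1{4m^{3/2}} .$$

The refiner stores its answers and writes $a(x)$ for the answer at $x$. From (1) we get $\varepsilon+|a(x)|\le2(\varepsilon+|h(x)-h(z)|)$, and therefore

$$|a(x)-(h(x)-h(z))|\le2\kappa(3\varepsilon+\gamma(x)).\tag{6}$$

Let $Y=\{x\in\mathcal A:\gamma(x)\le\varepsilon/4\}$. This set contains the image of $\mathcal A$ under the homothety of ratio $\varepsilon/8$ about any point of gap at most $\varepsilon/8$. Hence $\mathrm{vol}(Y)\ge(\varepsilon/8)^m\,\mathrm{vol}(\mathbb B)$.

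We use the shallow-cut lemma [24, Section 3.3]. For $g\ne0$, the set $\{y\in\mathbb B:g^\top y\le\|g\|/(2m)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-c/m}\,\mathrm{vol}(\mathbb B)$, where $c>0$ is absolute. For $m=1$ this is immediate.

**The refiner.** Start from the ellipsoid $R\,\mathbb B$ and perform $I=1+\lceil c^{-1}m^2\ln(8R\sqrt T)\rceil$ iterations. In each, choose coordinates in which the current ellipsoid is $\mathbb B$, and proceed as follows.

1. If one of the points $\pm e_i/(2m)$ is outside $\mathcal A$, obtain a separating normal $g$ from the oracle and go to step 4.
2. Otherwise $2r_0\mathbb B\subseteq\mathcal A$. Query and *record* the center $0$. Define $\tilde\varphi(x)=a(x)-a(0)$ and $\Psi(x)=\tilde\varphi(x)e^{-\Lambda\|x\|^2}$.
3. Start at the point among $\pm re_i$ with the largest $\tilde\varphi$. While some neighbor $x\pm re_i$ has $\Psi$-value above $(1+r^2)\Psi(x)$, move to it. At the final point $x$, set $g_i=(\tilde\varphi(x+re_i)-\tilde\varphi(x))/r$.
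4. Make the shallow cut with normal $g$.

End the iterations early if the walk leaves $r_0\mathbb B$, makes more than $24\lambda/r^2$ moves, or yields $g=0$. Return the recorded center with the smallest answer, or $z$ if none was recorded.

For any answers, the number of queries is $O(Im\lambda/r^2)=O(\lambda^{24})$. Dummy queries pad it to a fixed $Q$.

The walk moves uphill in order to find a point where a smooth function bounds $h$ from above at the neighboring grid points. At such a point, finite differences approximate a subgradient.

**Lemma A.5.** *Suppose that $Y\subseteq\mathbb B$ and that the recorded center has gap $\gamma_0>\varepsilon/2$. Then step 3 causes no early ending, and $g^\top y\le\|g\|/(2m)$ for all $y\in Y$.*

*Proof.* Put $\varphi=h-h(0)$. By (6),

$$|\tilde\varphi-\varphi|\le2\kappa(14\gamma_0+\varphi)\le4\kappa(14\gamma_0+\tilde\varphi).\tag{7}$$

In particular, $\tilde\varphi\le2$.

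*The walk stays near the center.* Each $y\in Y$ has $\varphi(y)\le-\gamma_0/2$ and $\|y\|\le1$. A subgradient at $0$ therefore has norm at least $\gamma_0/2$. With $F_0=r\gamma_0/(4\sqrt m)$, one of the points $\pm re_i$ has $\varphi\ge2F_0$.

By (7), the starting point has $\tilde\varphi\ge\frac32F_0$, and hence $\Psi\ge F_0$. Along the walk, $\Psi$ increases and stays at most $2$. Moreover,

$$\ln(2/F_0)\le\ln(16\sqrt m\,\lambda^{10}/\varepsilon)\le12\lambda .$$

The walk thus makes at most $24\lambda/r^2$ moves. Each visited point has $\Lambda\|x\|^2\le12\lambda$, which gives $\|x\|\le r_0$. All queried neighbors lie in $2r_0\mathbb B\subseteq\mathcal A$.

*The final differences approximate a subgradient.* Let $x$ be the final point, and put $F=\tilde\varphi(x)\ge F_0$. The stopping rule gives

$$\tilde\varphi(x\pm re_i)\le(1+r^2)F\,e^{\Lambda r^2\pm2\Lambda rx_i}\le2F .$$

Adding the two middle bounds and using $\cosh t\le e^{t^2/2}$ and $|x_i|\le1/4$, we get

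$$\tilde\varphi(x+re_i)+\tilde\varphi(x-re_i)-2F\le2F\big(e^{\Lambda^2r^2}-1\big)\le4\Lambda^2r^2F.\tag{8}$$

At $x$ and its neighbors, (7) bounds $|\tilde\varphi-\varphi|$ by $4r^4(56\sqrt m/r+2)F\le r^2F$.

Let $\xi$ be a subgradient of $h$ at $x$. Its coordinate $\xi_i$ lies between the backward and forward difference quotients of $\varphi$. With (8), this yields

$$|\xi_i-g_i|\le4\Lambda^2rF+2rF\le6F/\lambda^2,$$

so $\|\xi-g\|\le F/8$.

*The cut is valid.* For $y\in Y$, we have $\xi^\top(y-x)\le\varphi(y)-\varphi(x)\le-F/2$ and $\|y-x\|\le2$. Hence $g^\top(y-x)\le-F/4<0$. It follows that $g\neq0$ and $g^\top y\le r_0\|g\|\le\|g\|/(2m)$. ∎

**Proof of Theorem 3.2.** Suppose that no recorded center has gap at most $\varepsilon/2$. Cuts from step 1 preserve $Y$, and by Lemma A.5 so do all the others. All $I$ cuts are then made, and the last ellipsoid contains $Y$ while having smaller volume. This is impossible, so some recorded center $x^\circ$ has $\gamma(x^\circ)\le\varepsilon/2$.

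The output $z'$ has $a(z')\le a(x^\circ)$. By (6),

$$(1-2\kappa)\gamma(z')\le(1+2\kappa)\gamma(x^\circ)+12\kappa\varepsilon,$$

so $\gamma(z')\le\varepsilon$. This proves the refiner property. Every $\ell_w$ with $w\in\Delta_{d-1}$ is convex, and Theorem 3.1(b) with $p=d-1$ gives the regret bound. ∎

### A.3 Proof of Theorem 3.3

Write $\mathrm{err}_t=\hat\ell_t-\ell_{w_t}$.

**Lemma A.6.** *Some $x^\circ\in S_t$ satisfies $\gamma_{w_t}(x^\circ)\le2T^{-1/2}+6|\mathrm{err}_t(x^\circ)|/\kappa$.*

*Proof.* If all answers satisfy (1) for $h=\ell_{w_t}$, take the final output and use (V).

Otherwise let $(u,a)$ be the first violation. Let $x^\circ$ be whichever of $x_u,z_u$ has the larger $|\mathrm{err}_t|$, and call this value $\chi$. The violation gives $\kappa(\varepsilon_u+|a|)<2\chi$. By (V), both actions have gap at most $2\varepsilon_u+|a|+2\chi\le6\chi/\kappa$. ∎

**Proof of Theorem 3.3.** The definition of $\pi_t$ gives

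$$\sum_x\pi_t(x)\big(\hat\ell_t(x)-\hat\ell_t(x^\circ)\big)=\frac{|S_t|}\Gamma-\frac1{\Gamma\pi_t(x^\circ)} .$$

By Lemma A.6, the bound $|S_t|\le2H+1$ and the AM–GM inequality,

$$\begin{aligned}\sum_x\pi_t(x)\gamma_{w_t}(x)&\le\frac2{\sqrt T}+\frac{|S_t|}\Gamma+\Big(\frac{7|\mathrm{err}_t(x^\circ)|}\kappa-\frac1{\Gamma\pi_t(x^\circ)}\Big)+\sum_x\pi_t(x)|\mathrm{err}_t(x)|\\&\le\frac2{\sqrt T}+\frac{4H}\Gamma+\frac{13\Gamma}{\kappa^2}\sum_x\pi_t(x)\,\mathrm{err}_t(x)^2 .\end{aligned}\tag{9}$$

Bronshtein's theorem [25] states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^m$ have sup-norm $\alpha$-covers of log-size $O(\alpha^{-m/2})$. Each $l_i$ extends to such a function on $[-R,R]^m$ by $x\mapsto\inf_{y\in\mathcal A}\{l_i(y)+\|x-y\|\}$. Let $\mathcal G$ be the $d$-fold product of such a cover, clipped to $[0,1]$. Then $\ln|\mathcal G|\le C(m,R)\,d\,\alpha^{-m/2}$.

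The square loss on $[0,1]$ is $\frac12$-exp-concave, so the predictions of Algorithm 2 have square-loss regret at most $2\ln|\mathcal G|$ [26, Section 3.3]. Taking expectations and choosing $\alpha=(d/T)^{2/(m+4)}$ gives

$$\mathbb E\sum_t\mathrm{err}_t(x_t)^2\le V:=2\ln|\mathcal G|+T\alpha^2\le C'(m,R)\,d^{\frac4{m+4}}T^{\frac m{m+4}} .$$

Sum (9) over $t$ with $\Gamma=\kappa\sqrt{HT/V}$. This gives $\mathbb E\,\mathcal R_T\le2\sqrt T+17\sqrt{HTV}/\kappa$. The refiner of Theorem 3.2 completes the proof. ∎

### A.4 Proof of Theorem 3.4

We use Assouad's method. Set

$$B=\lfloor d/(k+1)\rfloor,\qquad n=\big\lceil(T/B)^{1/(k+4)}\big\rceil,\qquad r=\frac1{2kn},\qquad c=\frac1{10R^2},\qquad\alpha=\frac1{100}.$$

**Instances.** Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^m$, and write $\bar x$ for the projection of $x$ onto them. Divide $[0,1/k]^k\subset\mathbb B$ into $n^k$ cubes of side $2r$, and let $\Theta$ be the set of their centers.

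The function $\psi(v)=\alpha v_1(1-\|v\|^2)_+^3$ is $C^2$ and is supported on the unit ball. It satisfies $|\psi|\le\alpha$, $\|\nabla\psi\|\le7\alpha$ and $\|\nabla^2\psi\|\le42\alpha<\frac12$.

For signs $\sigma\in\{\pm1\}^{[B]\times\Theta}$ and $j\in[B]$, define

$$q_j(x)=\tfrac12\|x\|^2+r^2\sum_{\theta\in\Theta}\sigma_{j,\theta}\,\psi\Big(\frac{\bar x-\theta}r\Big).$$

The supports of the bumps have disjoint interiors, so $\frac12I\preceq\nabla^2q_j\preceq\frac32I$.

Block $j$ consists of the $k+1$ sub-objectives $\frac12+cq_j(x)$ and $\frac12+c(q_j(x)-x_i)$ for $i\le k$. Any remaining sub-objectives equal $\frac12+\frac c2\|x\|^2$. On $\mathcal A$, all of them are 1-Lipschitz with values in $[\frac14,\frac34]$.

Each round independently draws a uniform pair $(j,\theta)$ and places the weights $(1-\sum_i\theta_i,\theta_1,\dots,\theta_k)$ on block $j$. The feedback is Bernoulli. Up to an additive constant, the loss of that round is $c\,\Phi_\sigma$, where

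$$\Phi_\sigma(x)=q_j(x)-\theta^\top x+\tfrac12\|\theta\|^2 .$$

**No action suits both signs.** Let $\sigma'$ be $\sigma$ with the entry $(j,\theta)$ flipped. We have $\Phi_\sigma(\theta)=0$ and $\|\nabla\Phi_\sigma(\theta)\|=\alpha r$. A gradient step from $\theta$ with step size $2/3$ stays in $[0,1/k]^k$, and shows that $\min_{\mathcal A}\Phi_\sigma\le-\alpha^2r^2/3$. The same holds for $\sigma'$.

The sum $\Phi_\sigma+\Phi_{\sigma'}$ is convex, with value and gradient zero at $\theta$, so it is nonnegative. The gaps of any action under $\sigma$ and $\sigma'$ therefore sum to at least $\frac23c\alpha^2r^2$.

**The signs are hard to learn.** Let $\mathbb P_\sigma$ be the law of the interaction. Flipping $(j,\theta)$ changes the mean feedback of a round only if that round uses block $j$ and $\|\bar x_t-\theta\|<r$. In each round this holds for at most one pair.

The change in the mean is at most $2c\alpha r^2$, so the corresponding Bernoulli divergence is at most $\frac{16}3(2c\alpha r^2)^2\le r^4$. By the chain rule,

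$$\frac1{Bn^k}\sum_{(j,\theta)}\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma'})\le\frac{Tr^4}{Bn^k}\le\frac1{16}.$$

By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})$ over the pairs is at most $\frac12$.

**Regret.** The pair drawn in round $t$ is independent of the earlier history. Given that it equals $(j,\theta)$, the expected gaps under $\sigma$ and $\sigma'$ sum to at least

$$\tfrac23c\alpha^2r^2\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\big).$$

Averaging over the pair and over uniform $\sigma$ shows that each round costs at least $c\alpha^2r^2/6$. Hence some $\sigma$ has

$$\mathbb E\,\mathcal R_T\ge\frac{c\alpha^2T}{24k^2n^2}.$$

Finally, $n\le2(T/B)^{1/(k+4)}$, $B\ge d/(2k+2)$ and $(2k+2)^{2/(k+4)}\le2$. Substituting these bounds proves the theorem. ∎
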